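# Competing with the Ideal Anisotropic Window in Stochastic Simulation Metamodeling: A Three-Stage Design and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accuracy of a local linear metamodel depends on prediction windows that must be chosen from data. We compete with an oracle that knows the response surface and the output variance. At each prediction point, the oracle picks the best axis-parallel window that restricts at most $r$ of the $d$ design variables. We give a three-stage experiment design with $N$ replications. With high probability, and at all prediction points simultaneously, its error is at most $O(dr^3)$ times the sum of $1/N$ and the oracle's error with $N/P$ replications, where $P=d^2(2+r^{-1}\log_2N)^{O(r)}$. In fixed dimension, $P$ is a power of $\log N$. The surface needs only a known bound. The variance may be unknown and nonconstant, but batch means must fall on each side of the true mean with probability at least $1/4$.

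We also show that two stages lose a power of $N$ for every $d\ge2$, and we find the exact exponent. With any number of stages, a loss exponential in $r$ is unavoidable for $r$ up to order $\log N$, and for $d\ge7$ a power of $N$ is lost against full bandwidth matrices. The results concern simulation effort: our search over windows is not polynomial in $d$ unless $r$ is fixed.

## 1 Introduction

A simulation metamodel is built before anyone knows which scenarios will matter. The stored output must later answer a question about any scenario, without further runs. Local linear smoothing suits this purpose, because each prediction needs only the design points in a window around the scenario. In many dimensions, a good window is thin in the directions where the response surface bends and long in the others. Those directions may change from one scenario to the next.

Salemi et al. [2014] develop Moving Least Squares (MLS) regression along these lines, with a box-shaped window whose bandwidths are computed from estimated second derivatives. They also report what happens when the true derivatives are supplied. In one 25-dimensional experiment the root mean squared relative error falls by a factor of four (their Table 6), and they leave this gap for future work. Behind it lies a general question: can a procedure that sees only simulation output predict as well as an oracle that knows the best window at every point?

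In one dimension the answer is yes, up to a logarithm. This is the theory of ideal spatial adaptation [Donoho and Johnstone, 1994, Lepski et al., 1997, Goldenshluger and Nemirovski, 1997]. Bandwidth selection there rests on the fact that windows around a point are nested, and anisotropic windows are not.

The multivariate results therefore use other benchmarks. Kerkyacharian et al. [2001] adapt over anisotropic smoothness classes. The pointwise bound of Goldenshluger and Lepski [2008] charges a window for its bias averaged along every other window, so it depends on the surface outside the window. Donoho [1997] and Chatterjee and Goswami [2022] bound average errors by comparison with rectangular partitions. Lafferty and Wasserman [2008] assume that few variables are relevant. In all of this work the design is given.

In simulation we choose the design, and we may choose it in stages. Castro et al. [2005] show that this does not improve minimax rates over Hölder classes. Gains are known for special classes, such as piecewise constant surfaces [Castro et al., 2005] and univariate functions with sparse, detectable roughness [Bull, 2013]. Those methods move effort to where the surface is rough.

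In this paper, we use the later stages for a different purpose. Two long, thin windows may each fit all of their data and yet disagree where they cross, because the crossing contains no design point. There are far too many crossings to simulate them all. We show that three stages can settle every disagreement, at a cost close to that of fitting the windows once. This yields an error bound at every point in terms of the best window at that point alone, with the losses stated in the abstract. We know of no earlier bound of this kind for arbitrary bounded surfaces in two or more dimensions. We also show that the third stage is necessary, as is the restriction to diagonal bandwidth matrices when $d\ge7$.

Several ingredients come from other fields. Sampling where hypotheses disagree is due to Cohn et al. [1994]. The simplest case of our elimination problem resembles finding a saddlepoint of a matrix [Dallant et al., 2024], and sampling to save rounds goes back to Reischuk [1985]. We use the halving argument for dominating sets in tournaments (see Megiddo and Vishkin [1988]), barycentric spanners [Awerbuch and Kleinberg, 2008], and a sample compression argument [Littlestone and Warmuth, 1986]. We reduce the dimension by hashing variables, as in color-coding [Alon et al., 1995] and exact learning [Bshouty and Haddad-Zaknoon, 2019].

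Section 2 describes the experiments that we allow, and Section 3 defines the oracle. The procedure is presented in Section 4, and its error bound and the lower bounds in Section 5. All proofs are in the appendix.

## 2 Experiment Design

The design space is $\mathbb X=[0,1]^d$. Replications are independent, and those at $x$ are identically distributed with mean $y(x)$ and finite variance $\sigma^2(x)$. Both functions are unknown.

**Assumption 1.** *We have $|y|\le1$. At every $x$, the average of any number of replications is at least $y(x)$ with probability at least $1/4$, and at most $y(x)$ with probability at least $1/4$.*

The second condition holds for symmetric output, including normal and noise-free output. By the Berry–Esseen theorem, it also holds when the standardized third absolute moments are uniformly bounded, once a suitable fixed number of replications is treated as one.

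A *procedure* runs the simulation in stages. In each stage it chooses design points and numbers of replications, using earlier output and random numbers. It makes at most $N\ge2$ replications in total and then returns a function $\hat y$ on $\mathbb X$. It is never told the prediction point. Let $L=\lceil\log_2N\rceil$. We write $c$ and $C$ for positive absolute constants, which may change from line to line.

Our procedure uses replications only to form intervals. To *observe $x$ with batch size $R$*, make $g=512L$ batches of $R$ replications. Report the interval from the $(g/8)$th smallest to the $(g/8)$th largest batch mean. Call the interval *valid* if it contains $y(x)$ and lies within $4\sigma(x)/\sqrt R$ of $y(x)$.

By Chebyshev's inequality, a batch mean deviates by more than that amount with probability at most $1/16$. Hoeffding's inequality and Assumption 1 then give

$$
\Pr\{\text{the interval is not valid}\}\le2e^{-g/32}+e^{-g/128}\le3e^{-4L}. \tag{1}
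$$

## 3 Prediction Windows

### 3.1 The Oracle

A diagonal bandwidth matrix with bandwidths $h_1,\dots,h_d>0$ gives the *window at $x$*

$$
\Omega=\{x'\in\mathbb X:\ |x_i'-x_i|\le h_i\text{ for all }i\}.
$$

We say that $\Omega$ *restricts* coordinate $i$ if its $i$th side is not all of $[0,1]$. Let $|\Omega|$ be its volume, and put

$$
b(\Omega)=\min_{\ell\text{ affine}}\ \sup_\Omega|y-\ell|,\qquad \sigma(\Omega)=\sup_\Omega\sigma .
$$

For $1\le r\le d$, the *oracle's error with $M$ replications* is

$$
\mathcal E_r(x;M)=\inf\left\{b(\Omega)+\frac{\sigma(\Omega)}{\sqrt{M|\Omega|}}\ :\ M|\Omega|\ge1\right\}. \tag{2}
$$

The infimum is over windows at $x$ that restrict at most $r$ coordinates, and it is infinite if none qualifies. Taking $r=d$ allows every diagonal bandwidth matrix.

Equation (2) is a finite-sample form of the trade-off in program MP(1) of Salemi et al. [2014]. Under uniform effort the window receives $M|\Omega|$ replications, which explains the second term and the constraint. For the first term, Taylor's theorem gives

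$$
b(\Omega)\le\frac12\sum_{i,j}h_ih_j\sup_\Omega\left|\frac{\partial^2y}{\partial x_i\partial x_j}\right|
$$

when $y$ is twice continuously differentiable. As in their Theorem 5.1, derivatives are measured across the window and not only at $x$. A small $r$ does not mean that few variables are relevant. The affine part may involve all $d$ variables, and the restricted coordinates may vary with $x$.

### 3.2 Dyadic Boxes

A *dyadic box of shape* $p=(p_i)$ is a product of closed intervals $[j_i2^{-p_i},(j_i+1)2^{-p_i}]\subseteq[0,1]$, with integers $p_i,j_i\ge0$. Its *level* is $|p|=\sum_ip_i$, so its volume is $2^{-|p|}$.

For each $x$ we fix one box of each shape that contains $x$, breaking ties toward the right where possible. We call these the dyadic boxes *at $x$*. Any two of them have nested sides.

Every window $\Omega$ at $x$ that restricts at most $r$ coordinates contains a dyadic box $B$ at $x$ that restricts the same coordinates and satisfies

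$$
|B|\ge4^{-r}|\Omega|. \tag{3}
$$

To obtain it, choose $h_i/2<2^{-p_i}\le h_i$ in each restricted coordinate.

Given two shapes $p$ and $p'$, let $I=\{i:p_i\le p_i'\}$ and let $J$ be its complement. Let $Q=Q_I\times Q_J$ be a dyadic box of shape $(\min\{p_i,p_i'\})_i$. The boxes of shapes $p$ and $p'$ inside $Q$ have the form

$$
B=Q_I\times B_J,\qquad B'=B_I'\times Q_J,\qquad\text{so that}\qquad B\cap B'=B_I'\times B_J. \tag{4}
$$

Thus they cross like the rows and columns of a matrix. Any two dyadic boxes with overlapping interiors arise in this way.

## 4 Three-Stage Procedure

The inputs are $N$, $d$ and $r$. We first outline the procedure, and then give the details in Sections 4.1–4.3.

1. On each of several low-dimensional slices of $\mathbb X$, compute a pilot fit for every dyadic box that is large enough. Also observe a random sample of crossings.
2. Use the sample to select a few boxes as *judges*, and observe all of their crossings. Discard the boxes whose fits are refuted.
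3. Observe every crossing at which two remaining boxes still disagree.

A prediction comes from the box that has passed these tests at the smallest tolerance.

### 4.1 Slices

Let $m=2r+1$. Fix a family of maps from $\{1,\dots,d\}$ to $\{1,\dots,2r\}$ such that every set of at most $2r$ coordinates is mapped injectively by some member. A random map is injective on a given such set with probability at least $(2r)!/(2r)^{2r}\ge e^{-2r}$, and there are at most $(d+1)^{2r}$ sets. By a union bound, a family of size at most $C^r\log(d+1)$ exists.

For each member and each coordinate $i$, form a new map by sending $i$ to $m$ and leaving the other values unchanged. Let $\Pi$ be the collection of these new maps, so that $|\Pi|\le C^rd^2$. Each $\pi\in\Pi$ defines a *slice*

$$
\iota_\pi:[0,1]^m\to\mathbb X,\qquad \iota_\pi(z)=(z_{\pi(1)},\dots,z_{\pi(d)}).
$$

Suppose that $\pi$ is injective on the coordinates restricted by a dyadic box $B\subseteq\mathbb X$. Then $B^\pi=\iota_\pi^{-1}(B)$ is a dyadic box in $[0,1]^m$ with the same level as $B$.

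### 4.2 Pilot Fits and Contests

The following is done separately on each slice, where observing $z$ means observing $\iota_\pi(z)$. Level $k$ has batch size

$$
R_k=\lfloor N2^{-k}/P_0\rfloor,
$$

with $P_0$ given in Equation (5). We use only the levels with $R_k\ge1$, and call them *usable*.

For each dyadic box $B\subseteq[0,1]^m$ of usable level $k$, observe one vertex and its $m$ neighboring vertices with batch size $R_k$. Truncate the midpoints of the intervals to $[-1,1]$. The *pilot fit* $\ell_B$ is the affine function that interpolates these values. It satisfies $|\ell_B|\le2m+1$ on $B$.

We hold one *contest* for every choice of

- shapes $p$ and $p'$ of usable levels, with $|p|\le|p'|=k$;
- a box $Q$ as in Equation (4);
- a vertex type $e\in\{0,1\}^m$;
- a tolerance $a\in\{2^{-L},2^{-L+1},\dots,1\}$.

The two sides of the contest are the boxes $B$ of shape $p$ and the boxes $B'$ of shape $p'$ in $Q$. Each side has at most $q=2^k|Q|$ members. To *query* a pair, we observe the vertex $z$ of type $e$ of $B\cap B'$ with batch size $R_k$, using new replications. The verdict is as follows:

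- $B'$ is *refuted* unless the interval is contained in $[\ell_{B'}(z)-a,\ell_{B'}(z)+a]$;
- $B$ is *refuted* if the interval is disjoint from $[\ell_B(z)-a,\ell_B(z)+a]$.

The rule is asymmetric because the batch size is that of the smaller box. This is what lets us avoid estimating the variance.

Put $\Delta(B,B')=\ell_B(z)-\ell_{B'}(z)$. It has two important properties. First, if $|\Delta(B,B')|>2a$, then the query refutes at least one of the two boxes. Second, by Equation (4), $z_I$ depends only on $B'$ and $z_J$ only on $B$. Hence $\ell_B(z)$ is a sum of $|I|+1$ products of a function of $B$ and a function of $B'$, and $\ell_{B'}(z)$ is a sum of $|J|+1$ such products. Therefore

$$
\Delta(B,B')=u_B^\top v_{B'}
$$

for vectors $u_B,v_{B'}\in\mathbb R^{m+2}$ that are known once the pilot fits are.

Querying every pair could take $q^2$ queries. The **Elimination Procedure** in the appendix uses these two properties to settle the contest in three rounds. We run it with $n=m+2$, $\alpha=2a$ and $\lambda=4L+m$. It then makes at most $Wq$ queries, where $W=C^{m+2}\lambda^9$. Its first round does not use the pilot fits. The pilot fits and all first rounds form stage 1, all second rounds form stage 2, and all third rounds form stage 3.

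Finally, we set

$$
P_0=g\,|\Pi|\binom{L+m}{m}^2\left\{(m+1)+2^m(L+1)W\right\}. \tag{5}
$$

### 4.3 Prediction

The *radius* $\rho(B)$ of a box on a slice is the smallest tolerance $a$ such that $B$ was not refuted in any contest on that slice with tolerance $a$ or larger. It is infinite if there is no such tolerance.

Now let $B\subseteq\mathbb X$ be a dyadic box of usable level that restricts at most $r$ coordinates. Define

$$
\operatorname{score}(B)=\min_{\ell\text{ affine}}\ \max_\pi\ \max\left\{\rho(B^\pi),\ \sup_{B^\pi}|\ell\circ\iota_\pi-\ell_{B^\pi}|\right\}. \tag{6}
$$

Here $\pi$ ranges over the members of $\Pi$ that are injective on the restricted coordinates, and the radius and pilot fit are those from slice $\pi$. Equation (6) is a linear program, so our local linear fit minimizes a largest residual in place of a sum of squares.

To predict at $x$, select the box with the smallest score among these boxes at $x$. Let $\hat y(x)$ be the value at $x$ of its minimizing $\ell$, truncated to $[-1,1]$. If no box has a finite score, let $\hat y(x)=0$. The scores can be computed in advance, and a prediction then compares at most $\binom dr\binom{L+r}{r}$ of them.

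## 5 Error Analysis

We first bound the error of the procedure. We then examine which of its features can be improved.

### 5.1 Approximation Error

**Theorem 5.1.** *Let Assumption 1 hold, let $1\le r\le d$, and let $P=d^2(2+L/r)^{Cr}$ with a sufficiently large absolute constant $C$. The procedure of Section 4 uses three stages and at most $N$ replications. With probability at least $1-N^{-2}$,*

$$
|\hat y(x)-y(x)|\le C\,d\,r^3\left\{\mathcal E_r(x;N/P)+\frac1N\right\}\qquad\text{for every }x\in\mathbb X .
$$

The surface need not be continuous. A single good window at $x$ guarantees a good prediction there, however rough or noisy the simulation is outside that window. Since the bound holds at all points on one event, it also bounds the integrated error under any distribution of scenarios. For fixed $d$ and $r=d$, the procedure competes with all diagonal bandwidth matrices, and $P$ is a power of $\log N$.

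### 5.2 The Number of Stages

Our lower bounds have a common form. We say that a procedure *misses a flat window* of a given kind if there are a noise-free simulation with $|y|\le1$, a point $x$, and a window of that kind at $x$ on which $y$ is constant, such that

$$
\Pr\{|\hat y(x)-y(x)|\ge1\}\ge5/12 .
$$

A procedure could add noise to its own observations. These bounds therefore also hold under normal noise with any fixed variance.

**Theorem 5.2.** *(a) Under Assumption 1, there is a two-stage procedure for which the bound of Theorem 5.1 holds with $|\Omega|$ replaced by $|\Omega|^{3/2}$ in both places in Equation (2).*

*(b) Let $d\ge2$. Every procedure with at most two stages misses a flat window that restricts one coordinate and has volume at least $cN^{-2/3}$. The surface can be taken to be infinitely differentiable.*

By part (b), the exponent $3/2$ in part (a) cannot be lowered. With unit variance, the oracle's error at the point in part (b) is $O(N^{-1/6})$, while the error of the procedure does not tend to zero. Better estimates of derivatives cannot repair this with a one-stage or two-stage design.

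### 5.3 Limits for Any Number of Stages

The next result shows that $P$ must grow exponentially with $r$, for $r$ up to order $\log N$.

**Theorem 5.3.** *Let $j\ge1$, $d\ge2j+1$ and $N\ge4^j$. Every procedure misses a flat window $\Omega$ that restricts $j+1$ coordinates and satisfies $N|\Omega|\ge c(3/2)^j$.*

Together, these results say exactly when the oracle can be matched without losing a power of $N$. Consider a sequence of problems indexed by $N$. We say that a sequence of procedures *matches the oracle* if there are factors $A_N=N^{o(1)}$ such that, for all large $N$, all simulations satisfying Assumption 1, and all $x$,

$$
\Pr\left\{|\hat y(x)-y(x)|\le A_N\left[\mathcal E_r(x;N/A_N)+1/N\right]\right\}\ge3/4 .
$$

**Corollary 5.4.** *Suppose that $2\le d\le N^{o(1)}$ and $1\le r\le d$. Procedures with a given number of stages can match the oracle if and only if that number is at least three and $r=o(\log N)$.*

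Salemi et al. [2014] use diagonal bandwidth matrices to limit the number of parameters. Our last result gives a statistical reason for that choice. A *general window* at $x$ is a set $(x+\mathbf H^{1/2}[-1,1]^d)\cap\mathbb X$, where $\mathbf H$ is any symmetric positive definite matrix.

**Theorem 5.5.** *Let $d\ge7$ and $D=\lfloor(d-1)/2\rfloor$. Every procedure misses a flat general window of volume at least $c_dN^{-1/2-1/D}$, where $c_d>0$ depends only on $d$.*

Under uniform effort, such a window would receive at least $c_dN^{1/6}$ replications. Thus no number of stages extends Theorem 5.1 to full bandwidth matrices in these dimensions.

## 6 Conclusion and Future Research

We studied the gap between data-driven and ideal anisotropic bandwidths as a question of experiment design. Under Assumption 1 and in fixed dimension, three stages close the gap for diagonal bandwidth matrices at every point, up to a constant factor and a term of order $1/N$ in the error and a polylogarithmic factor in the budget. Two stages do not when $d\ge2$. In growing dimension, the loss is polynomial in $d$ for each fixed $r$.

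The constants in our procedure are large, and we have not tested it numerically. We do not claim that it improves on MLS regression at the budgets used by Salemi et al. [2014]. A practical design based on the same three steps is a subject for future research. Other open questions are whether the search over $\binom dr$ sets of coordinates can be avoided, and whether full bandwidth matrices can be matched at every point when $2\le d\le6$.

## A Appendix

An *elimination problem* has two nonempty sides $S$ and $T$, regarded as disjoint, each with at most $q=2^\nu$ members. There are vectors $u_s,v_t\in\mathbb R^n$ and a number $\alpha>0$, and we put $\Delta(s,t)=u_s^\top v_t$.

Each pair $(s,t)$ has a fixed verdict, which a query reveals. The verdict may refute $s$, $t$, both or neither. It refutes at least one of them whenever $|\Delta(s,t)|>\alpha$. Let $\lambda\ge2$ be an integer with $\nu\le\lambda$ and $|\Delta|\le2^\lambda\alpha$.

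Given a set $A\subseteq S\cup T$ of *judges*, we say that $s$ *survives* if no pair $(s,t)$ with $t\in A$ refutes $s$. Survival of $t$ is defined in the same way.

**Lemma A.1.** *Let $S'\subseteq S$ and $T'\subseteq T$. From the vectors and the verdicts on $S'\times T'$, one can find at most $K=33^{2n}(2\nu+1)\lambda$ judges such that $|\Delta(s,t)|\le4\alpha$ for all surviving $s\in S'$ and $t\in T'$.*

*Proof.* First consider sets $S_1\subseteq S'$ and $T_1\subseteq T'$ with $|\Delta|>\alpha$ on all of $S_1\times T_1$. Either at least half of these pairs refute their second member, or at least half refute their first. So some $s\in S_1$, used as a judge, removes at least half of $T_1$, or some $t\in T_1$ removes at least half of $S_1$. Each such step at least halves $|S_1||T_1|\le q^2$. After at most $2\nu+1$ judges, one of the two sets has no survivors.

Now let $S''$ and $T''$ be the current survivors in $S'$ and $T'$. If either is empty, we are done. Otherwise let $\mu$ be the maximum of $|\Delta|$ on $S''\times T''$, and suppose that $\mu>4\alpha$.

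The vectors $u_s$, $s\in S''$, lie in a ball of radius $\mu$ for the seminorm $u\mapsto\max_{t\in T''}|u^\top v_t|$. By the usual volume argument, a maximal $\mu/16$-separated subset of them has at most $33^n$ points. Hence $S''$ splits into at most $33^n$ parts of diameter at most $\mu/8$. Split $T''$ in the same way.

On a product of two parts, $\Delta$ varies by at most $\mu/4$. If $|\Delta|>\mu/2$ somewhere on that product, then $|\Delta|>\mu/4>\alpha$ everywhere on it, and we apply the first paragraph to its surviving members. Doing so for all such products takes at most $33^{2n}(2\nu+1)$ judges and reduces the maximum to at most $\mu/2$. Initially $\mu\le2^\lambda\alpha$, so $\lambda$ passes suffice. □

**Elimination Procedure**

Let $\Theta=\{(\nu+1)K+n\}\log(q+1)+\log(2\nu+2)+\lambda$.

1. Draw $s_1,\dots,s_q$ from $S$ and $t_1,\dots,t_q$ from $T$, independently and uniformly. For $j=0,\dots,\nu$, query every pair in the block $\{s_1,\dots,s_{2^j}\}\times\{t_1,\dots,t_{2^{\nu-j}}\}$.
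2. Apply Lemma A.1 to each block, and let $A$ be the union of the resulting sets of judges. Query each judge against the whole opposite side. Let $S^*$ and $T^*$ be the members of $S$ and $T$ that survive $A$.
3. Call a pair in $S^*\times T^*$ *open* if $|\Delta|>4n^2\alpha$. If there are at most $(2\nu+3)\Theta^2q$ open pairs, query them all. Otherwise stop.

**Lemma A.2.** *Let $W=C^n\lambda^9$ with a sufficiently large absolute constant $C$. The Elimination Procedure makes at most $Wq$ queries. With probability at least $1-e^{-\lambda}$, any $s$ and $t$ that no query has refuted satisfy $|\Delta(s,t)|\le4n^2\alpha$. The same guarantee can be obtained in two rounds with at most $Wq^{3/2}$ queries. In both cases, the first round does not use the vectors.*

*Proof.* The three rounds make at most $(\nu+1)q$, $(\nu+1)Kq$ and $(2\nu+3)\Theta^2q$ queries. Since $K\le C^n\lambda^2$ and $\Theta\le C^n\lambda^4$, the count follows.

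Members that no query refutes lie in $S^*$ or $T^*$, and querying an open pair refutes one of its members. It therefore suffices to bound the number of open pairs.

Every finite subset of $\mathbb R^n$ contains a *spanner*: a set of at most $n$ vectors of which every member is a linear combination with coefficients in $[-1,1]$. To see this, choose from the subset a basis of its span with the largest absolute determinant, and apply Cramer's rule.

Let $E_j\subseteq S$ index a spanner of the vectors $u_s$ with $s\in S^*\cap\{s_1,\dots,s_{2^j}\}$. Let $U_j$ be the set of $s\in S^*$ for which $u_s$ is not such a combination of this spanner. Define $V_j\subseteq T^*$ in the same way.

The spanners defining $U_j$ and $V_{\nu-j}$ consist of survivors from one block, so Lemma A.1 bounds their inner products by $4\alpha$ in absolute value. By bilinearity, every open pair $(s,t)$ satisfies

$$
s\in U_j\quad\text{or}\quad t\in V_{\nu-j},\qquad\text{for each }j=0,\dots,\nu. \tag{7}
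$$

The vectors and verdicts are fixed, so $U_j$ is determined by $A\cap T$ and $E_j$. It thus belongs to a family of at most $(q+1)^{(\nu+1)K+n}$ sets that does not depend on the sample. Also, $U_j$ contains none of $s_1,\dots,s_{2^j}$. A fixed set with more than $\Theta q2^{-j}$ members avoids those draws with probability at most $e^{-\Theta}$. The same reasoning applies to $V_j$. By a union bound, with probability at least $1-e^{-\lambda}$,

$$
|U_j|,\ |V_j|\le\Theta q2^{-j}\qquad\text{for }j=0,\dots,\nu .
$$

Put $U_{-1}=S$, which satisfies the same bound with $j=-1$. For an open pair, either $s\in U_\nu$, or $s\in U_{j-1}\setminus U_j$ for some $j\in\{0,\dots,\nu\}$. In the second case, $t\in V_{\nu-j}$ by (7). The number of open pairs is therefore at most

$$
|U_\nu|\,q+\sum_{j=0}^\nu|U_{j-1}||V_{\nu-j}|\le\Theta q+2(\nu+1)\Theta^2q\le(2\nu+3)\Theta^2q .
$$

For two rounds, draw $w=\lceil\sqrt q\rceil$ members of each side, make all of them judges, and query them against the opposite side. A pair of sampled survivors refutes neither member, so it has $|\Delta|\le\alpha$. Define $U$ and $V$ from spanners of the sampled survivors, as above. Every open pair has $s\in U$ or $t\in V$.

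Given the draws from $T$, the set $S^*$ is fixed, so $U$ is one of at most $(q+1)^n$ sets. The same holds for $V$ given the draws from $S$. Thus $|U|,|V|\le\Theta q/w$ with probability at least $1-e^{-\lambda}$, and there are then at most $2\Theta q^{3/2}$ open pairs. The second round queries them all, or stops if there are more. □

**Proof of Theorem 5.1**

*Proof.* We begin with the budget. Usable levels are at most $L$, so a slice has at most $\binom{L+m}{m}$ usable shapes. The pilot fits for one shape of level $k$ take $2^k(m+1)gR_k$ replications. For one pair of shapes, one vertex type and one tolerance, the contests take at most

$$
\sum_QW\,2^k|Q|\,gR_k=W2^kgR_k
$$

replications. Since $2^kR_k\le N/P_0$, Equation (5) shows that the total is at most $N$. The same count shows that there are at most $N$ contests.

We have $m\le3r$, $\binom{L+m}{m}\le\{e(1+L/m)\}^m$ and $L\le(1+L/r)^r$. Hence $8^rP_0\le P$ when the constant in $P$ is large enough.

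Next we define the event on which the bound holds. At most $N/g$ intervals are formed, each from new replications. By (1), all are valid except with probability at most $N^{-2}/2$.

Imagine that the output for every possible query is generated in advance, and condition on this output and on the pilot fits. Each contest is then an elimination problem, because $\nu\le L$ and $|\Delta|\le4m+2\le2^\lambda\alpha$. The conclusion of Lemma A.2 holds in all contests, except with probability at most $Ne^{-\lambda}\le N^{-2}/2$. For the rest of the proof, suppose that both events occur.

Take two boxes $B_1$ and $B_2$ on one slice, with usable levels, overlapping interiors and finite radii. Neither was refuted at the tolerance $a=\max\{\rho(B_1),\rho(B_2)\}$. Lemma A.2 bounds the difference of their pilot fits at every vertex of $B_1\cap B_2$. This difference is affine, so

$$
\sup_{B_1\cap B_2}|\ell_{B_1}-\ell_{B_2}|\le8(m+2)^2\max\{\rho(B_1),\rho(B_2)\}. \tag{8}
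$$

Now fix $x$ and a window $\Omega$ at $x$ that restricts at most $r$ coordinates and has $N|\Omega|\ge P$. Let $B\subseteq\Omega$ be the dyadic box from (3), and let $k$ be its level. Then $N|B|\ge P_0$, so $k$ is usable and

$$
R_k\ge\frac{N|B|}{2P_0}\ge\frac{N|\Omega|}{2P}.
$$

Let $\ell^*$ attain $b(\Omega)$, and put $\varepsilon=b(\Omega)+4\sigma(\Omega)/\sqrt{R_k}$. It suffices to prove that

$$
|\hat y(x)-y(x)|\le Cdr^3(\varepsilon+1/N).
$$

The left side is at most 2, so we may assume that $(2m+2)\varepsilon\le1$.

We show that $B$ has a small score. Let $\pi$ be injective on the coordinates that $B$ restricts. The pilot values for $B^\pi$ are within $\varepsilon$ of $\ell^*\circ\iota_\pi$, and therefore

$$
\sup_{B^\pi}|\ell_{B^\pi}-\ell^*\circ\iota_\pi|\le(2m+1)\varepsilon .
$$

Consider a query involving $B^\pi$, at a point $z$ and a tolerance $a\ge(2m+2)\varepsilon$. The interval contains $y(\iota_\pi(z))$, which is within $a$ of $\ell_{B^\pi}(z)$. So $B^\pi$ is not refuted in the role of the larger box. In the role of the smaller box, the batch size is $R_k$, and the whole interval is within $(2m+2)\varepsilon$ of $\ell_{B^\pi}(z)$. So it is not refuted in that role either. Using $\ell^*$ in Equation (6), we obtain

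$$
\operatorname{score}(B)\le\eta,\qquad\text{where }\eta=(4m+4)\varepsilon+2^{-L}.
$$

Let $B'$ be the box selected at $x$, with fit $\ell'$. Its score is also at most $\eta$. The boxes $B$ and $B'$ together restrict at most $2r$ coordinates. By the construction of $\Pi$, for each $i$ there is a map $\pi\in\Pi$ that is injective on these coordinates and sends $i$, and only $i$, to $m$. The boxes $B^\pi$ and $B'^\pi$ have overlapping interiors. Equations (6) and (8) give

$$
\sup_{B^\pi\cap B'^\pi}|(\ell^*-\ell')\circ\iota_\pi|\le\xi,\qquad\text{where }\xi=\{8(m+2)^2+2\}\eta .
$$

Varying $z_m$ within $B^\pi\cap B'^\pi$ moves coordinate $i$ alone, across the whole $i$th side of $B\cap B'$. So $\ell^*-\ell'$ changes by at most $2\xi$ along that side. This holds for every $i$, and $|\ell^*-\ell'|\le\xi$ at some point of $B\cap B'$. Hence $|\ell^*-\ell'|\le(2d+1)\xi$ on all of $B\cap B'$, which contains $x$.

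Truncation to $[-1,1]$ cannot increase the error, so

$$
|\hat y(x)-y(x)|\le b(\Omega)+(2d+1)\xi\le Cdr^3(\varepsilon+1/N).
$$

The two events do not depend on $x$ or $\Omega$. Taking the infimum over $\Omega$ completes the proof. □

**Proof of Theorem 5.2**

*Proof.* For part (a), use the two-round version of Lemma A.2 and the batch sizes $R_k=\lfloor N2^{-3k/2}/P_0\rfloor$. Since $\sum_Q(2^k|Q|)^{3/2}\le2^{3k/2}$, the budget is again at most $N$. If $N|\Omega|^{3/2}\ge P$, then (3) and $P\ge8^rP_0$ show that the level of $B$ is usable, with $R_k\ge N|\Omega|^{3/2}/(2P)$. The rest of the preceding proof is unchanged.

For part (b), we use only the first two coordinates. Let $w=\lceil(12N)^{1/3}\rceil$. Divide the unit square into $w^2$ equal columns and $w^2$ equal rows, and group consecutive columns into $w$ bands of $w$ columns each. Choose a cell uniformly at random. This selects a row, a column and a band.

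Take infinitely differentiable functions $\beta,\psi,\kappa$ with values in $[0,1]$, as follows.

- The function $\beta(x_1)$ vanishes outside the interior of the band. It equals 1 at the points of the band that are at least $1/(4w^2)$ from its edges. It depends only on the band.
- The functions $\psi(x_2)$ and $\kappa(x_1)$ vanish outside the interiors of the row and the column, respectively. They equal 1 on their middle halves.

For a uniformly random $\theta\in\{0,1\}$, let

$$
y_\theta(x)=1-2\beta(x_1)\left[1-\psi(x_2)\{1-\theta\kappa(x_1)\}\right].
$$

Then $y_0=1$ on the middle half of the row, and $y_1=-1$ on the middle half of the column. In either case, the center of the cell has a flat window that restricts one coordinate and has volume $1/(2w^2)\ge cN^{-2/3}$.

Fix the random numbers of the procedure, and run it on $\tilde y=1-2\beta$. There are $w^3$ equally likely intersections of a band and a row. So a first-stage point lies in the interior of the chosen intersection with probability at most $N/w^3$. The second-stage design depends only on the band, which contains $w^3$ equally likely cells. So a second-stage point lies in the interior of the chosen cell with probability at most $N/w^3$.

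With probability at least $5/6$, neither happens. In that case $y_0$, $y_1$ and $\tilde y$ give the same first-stage output, and hence the same second-stage design. The surfaces $y_0$ and $y_1$ differ only inside the cell, so they also give the same second-stage output and the same prediction at the center. Their values there are $1$ and $-1$, so the error is at least 1 for one of them.

The error is therefore at least 1 with probability at least $5/12$, on average over the cell and $\theta$. Some choice of the cell and $\theta$ attains this average. □

**Proof of Theorem 5.3**

*Proof.* We use the following observation here and in the proof of Theorem 5.5. Suppose that $y$ takes an independent uniform sign on each of at least $6N$ disjoint cells, and is fixed elsewhere. A uniformly chosen cell contains no design point with probability at least $5/6$. Given all of the output, the sign of an unvisited cell is still uniform. So at a specified point of the chosen cell, the error is at least 1 with probability at least $5/12$. The same is then true for some fixed cell and some fixed signs.

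The cells come from the familiar middle-layer construction of monotone Boolean functions. Split each of the first $2j$ coordinates into a lower and an upper half. Split coordinate $2j+1$ into $w$ equal intervals, where

$$
w=\left\lceil 6N\Big/\binom{2j}{j}\right\rceil\le7N\Big/\binom{2j}{j}.
$$

Let $y=1$ where more than $j$ of the first $2j$ coordinates are in their upper halves, and $y=-1$ where fewer than $j$ are. Give an independent sign to each of the remaining $w\binom{2j}{j}\ge6N$ cells.

In such a cell, take a point whose first $2j$ coordinates are 0 or 1 and whose next coordinate is at the center of its interval. Restrict that coordinate with bandwidth $1/(4w)$. If the sign is positive, also restrict the $j$ upper coordinates with bandwidth $2/5$. Every point of this window lies in the same cell or has more than $j$ upper coordinates, so $y=1$ on the window. If the sign is negative, restrict the $j$ lower coordinates instead. In both cases,

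$$
N|\Omega|=\frac{N(2/5)^j}{2w}\ge\frac{(2/5)^j}{14}\binom{2j}{j}\ge\frac{(8/5)^j}{14(2j+1)}\ge c(3/2)^j .\qquad\square
$$

**Proof of Corollary 5.4**

*Proof.* If $r=o(\log N)$, then $P$ and $dr^3$ are $N^{o(1)}$, and Theorem 5.1 shows that three stages suffice.

Conversely, a noise-free flat window that restricts at most $r$ coordinates and has $N|\Omega|\ge A_N$ gives $\mathcal E_r(x;N/A_N)=0$. For large $N$, a procedure that matches the oracle cannot miss such a window. Theorem 5.2(b) therefore rules out one or two stages.

If $r\ge\gamma\log N$ along a subsequence, for some $\gamma>0$, apply Theorem 5.3 with $j=\lfloor\min\{(r-1)/2,\log_4N\}\rfloor$. It gives a missed window for which $N|\Omega|$ is at least a fixed positive power of $N$, whatever the number of stages. □

**Proof of Theorem 5.5**

*Proof.* The construction uses strict convexity to keep sets apart, in the spirit of Behrend [1946]. We may ignore one coordinate and assume that $d=2D+1$. Write $x=(u,v,z)$ with $u,v\in[0,1]^D$, and consider the saddle

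$$
\Phi(u,v)=\frac12+\frac{\|u\|_2^2-\|v\|_2^2}{8D}.
$$

Let $w=\lceil(6N)^{1/(2D)}\rceil$, and let $G$ be the set of centers of the $w^D$ cubes of side $1/w$ that tile $[0,1]^D$. For $s,t\in G$, the tangent plane to $\Phi$ at $(s,t)$ is

$$
T_{st}(u,v)=\Phi(u,v)-\frac{\|u-s\|_2^2-\|v-t\|_2^2}{8D},
$$

and its values lie in $[1/4,3/4]$. With $\gamma=1/(40Dw^2)$, define

$$
\begin{aligned}
F_{st}^+&=\{x\in\mathbb X:\ \|u-s\|_\infty\le1/(4w),\ |z-T_{st}(u,v)|\le\gamma\},\\
F_{st}^-&=\{x\in\mathbb X:\ \|v-t\|_\infty\le1/(4w),\ |z-T_{st}(u,v)|\le\gamma\}.
\end{aligned}
$$

Each of these sets has volume $2\gamma(2w)^{-D}\ge c_dN^{-1/2-1/D}$.

We claim that $F_{st}^+$ and $F_{s't'}^-$ are disjoint unless $(s,t)=(s',t')$. At a common point,

$$
8D(T_{st}-T_{s't'})=\left(\|u-s'\|_2^2-\|u-s\|_2^2\right)+\left(\|v-t\|_2^2-\|v-t'\|_2^2\right).
$$

Each coordinate in which $(s,t)$ and $(s',t')$ differ contributes at least $(9/16-1/16)/w^2$ to the right side, and the other coordinates contribute zero. If the pairs differ, then $T_{st}-T_{s't'}\ge1/(16Dw^2)>2\gamma$, which is impossible at a common point.

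It follows that each cell $F_{st}^+\cap F_{st}^-$ is disjoint from all sets with other indices. Give each of these $w^{2D}\ge6N$ cells an independent sign. Let $y=1$ on the rest of $\bigcup_{s,t}F_{st}^+$, and $y=-1$ everywhere else. Then $y$ is constant on $F_{st}^+$ if the sign of its cell is positive, and constant on $F_{st}^-$ if the sign is negative. We apply the observation in the proof of Theorem 5.3 at the points $x_{st}=(s,t,\Phi(s,t))$.

It remains to find a general window inside $F_{st}^\pm$. This set has the form $(x_{st}+A[-1,1]^d)\cap\mathbb X$ for an invertible matrix $A$. With $\mathbf H=AA^\top/d$, the polar decomposition of $A$ gives

$$
d^{-1}A[-1,1]^d\subseteq\mathbf H^{1/2}[-1,1]^d\subseteq A[-1,1]^d .
$$

Since $\mathbb X$ is convex and contains $x_{st}$, the general window with bandwidth matrix $\mathbf H$ lies in $F_{st}^\pm$ and has at least $d^{-d}$ times its volume. □
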